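# When Can a Continuing Markov Chain Be a Posterior Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling with Stochastic Approximation (TS-SA) runs a single Markov chain per arm and discards each reward after one update. We ask for which reward models such a chain can be a posterior sample after every pull. We allow arbitrary transition kernels, any temperature, and any fixed number of interacting particles. For smooth strongly log-concave likelihoods, an exact chain exists only when both the model and the prior are Gaussian. Among regular exponential families on consecutive integers, one exists only for Poisson and binomial rewards. We also characterize asymptotic exactness in every dimension. A chain can follow the posterior along all stable reward sequences if and only if the model is an exponential family whose likelihood is log-concave in the *mean* parameter. A stochastic approximation recursion with reward-dependent noise then succeeds. Outside exponential families, the total variation error of every chain has upper limit one along some stable sequence.

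## 1 Introduction

Thompson Sampling needs a posterior draw after each reward. Langevin implementations produce it by returning to the stored rewards (Mazumdar et al., 2020). Wang, Zheng, Lin, Deng and Xu (2025) avoid this storage with TS-SA, which updates one continuing chain using only the newest reward. They analyze the chain as a point estimate and add separate Gaussian noise for exploration.

The chain is itself randomized, however, and fluctuates on the same $n^{-1/2}$ scale as the posterior. For Gaussian rewards, one tuning of TS-SA even makes it an exact posterior draw (Section 4.3). This raises the following question.

> For which models can one draw from the current posterior and one new reward be turned into a draw from the next posterior, with nothing else remembered?

Conjugacy does not settle this, since the chain does not know the sufficient statistic. It sees that statistic only through one noisy draw.

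**Our contributions** are the following.

- **Exact chains:** The classical Gaussian, Poisson and binomial cases are the only ones among strongly log-concave models, regular continuous exponential families, and regular count families (Theorems 2 and 3).
- **A criterion for tracking:** We give a necessary and sufficient condition for vanishing error (Theorem 1). Even the conjugate exponential and geometric models fail it.
- **Algorithm design:** One explicit recursion tracks the posterior whenever any continuing chain does (Algorithm 1).

## 2 Related Work

**Online Posterior Sampling.** Perturbing each observation once gives exact samples in linear Gaussian models (Burgers et al., 1998), and this fact underlies ensemble sampling (Lu and Van Roy, 2017). The corresponding gamma and beta identities are classical and are used in the Bayesian bootstrap (Rubin, 1981; Osband and Van Roy, 2015). We claim no novelty for these constructions. Our results are their converse, which to our knowledge is new.

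For general log-concave models, Lee, Mangoubi and Vishnoi (2019) use polylogarithmically many gradients per observation but retain the data. Negrea et al. (2022) derive Bernstein–von Mises limits for stochastic gradient algorithms on i.i.d. data, and Lee, Choi, Kim and Chae (2026) study the frequentist validity of one-pass Bayesian updates. Johndrow, Pillai and Smith (2020) prove lower bounds for subsampling MCMC.

**Characterizations of Exponential Families.** The Pitman–Koopman–Darmois theorem obtains exponential families from sufficient statistics of fixed dimension. A recent preprint obtains them from order invariance of an online learner (arXiv:2612.28764). Theorem 1(i) is in this spirit, while our other results distinguish *between* exponential families.

Exactness says that one family of posteriors is a garbling of another in the sense of Blackwell (1953). Our proof for count rewards uses analytic continuation and log-convexity of Laplace transforms. Letac (2022) uses that device to rule out dual exponential families. His condition is different from ours, and holds for the gamma and negative binomial families.

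## 3 Preliminaries

**Reward Model.** We study one arm and index time by its pulls. Rewards $x\in\mathcal X$ have densities $p(x|\theta)>0$, where $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^d$. Write $\ell_x=\log p(x|\cdot)$. Fix a prior $\pi$, an inverse temperature $\tau>0$, and a number of particles $M\ge1$. For a history $y=(x_1,\dots,x_n)$, let
$$\pi_y(d\theta)\propto\pi(d\theta)\prod_{i\le n}p(x_i|\theta)^\tau,\qquad \Pi_y=\pi_y^{\otimes M}.$$
The basic case is $\tau=M=1$.

**Continuing Chains.** A continuing chain consists of a state space $\mathsf E\supseteq\Theta^M$, an initial law $P_\emptyset$, and Markov kernels $K_{n,x}$ on $\mathsf E$. Its law and error after a fixed history $y$ are
$$P_y=P_\emptyset K_{1,x_1}\cdots K_{n,x_n},\qquad \operatorname{err}(y)=\|P_y-\Pi_y\|_{\rm TV}\in[0,1].$$
There is no smoothness or computational restriction on the kernels. States outside $\Theta^M$ are allowed and count toward the error.

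A reward sequence is *stable* if it takes finitely many values and its maximum likelihood estimates eventually exist and stay in a compact subset of $\Theta$. A chain is **exact** if $\operatorname{err}(y)=0$ for all $y$. It **tracks** the posterior if $\operatorname{err}(x_{1:n})\to0$ along every stable sequence.

**Exponential Families.** Call the model *flat* if it is an exponential family of the same dimension as its parameter:
$$p(x|\theta)=w(x)\exp\{\eta(\theta)^\top T(x)-\psi(\eta(\theta))\},\qquad T(x)\in\mathbb R^d,$$
where $\psi$ is the log-partition function. By Lemma B.2, $\mu=\mathbb E_\theta T$ is then a coordinate on $\Theta$, with open range $\mathcal M$. Let $p_\mu$ be the density with mean $\mu$ and let $V(\mu)$ be the covariance of $T$. Define
$$\Sigma(\mu,t)=V(\mu)+DV(\mu)[t-\mu].\tag{1}$$
The Legendre transform $\phi$ of $\psi$ satisfies $\nabla^2\phi=V^{-1}$ and $\log p_\mu(x)=\log w(x)+\phi(\mu)+\nabla\phi(\mu)^\top(T(x)-\mu)$. Differentiating twice gives
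$$\nabla_\mu^2\log p_\mu(x)=-V^{-1}\,\Sigma(\mu,T(x))\,V^{-1}.$$
Thus $\Sigma\succeq0$ means that the likelihood is locally log-concave in the mean.

A flat model is *regular* if $\eta(\theta)=\theta$ and $\Theta=\{\psi<\infty\}$. Then $\mathcal M$ is the interior of the convex support of $T$ (Brown, 1986, Theorem 3.6). A *count family* is a regular model with $d=1$ and $T(x)=x$, on a finite or infinite set of consecutive integers. A *Gaussian location model* is a flat model on $\Theta=\mathbb R^d$ with $T(X)\sim\mathcal N(\mu(\theta),V)$, where $V$ is constant and $\mu$ is affine.

## 4 Posterior Sampling with Stochastic Approximation

### 4.1 Algorithm Design

**Design Intuition.** Let $\bar T_n=n^{-1}\sum_{i\le n}T(x_i)$. In a flat model, a posterior draw $m_n$ of the mean makes $n(m_n-\bar T_n)$ nearly Gaussian with covariance $nV(\bar T_n)/\tau$. One more reward changes this covariance by about $\Sigma/\tau$. When the change is positive semidefinite, fresh noise can supply it. Otherwise the chain would have to remove noise that it cannot distinguish from data.

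> **Algorithm 1: Posterior-tracking stochastic approximation**
>
> **Input:** a flat model with $\Sigma(\mu,T(x))\succeq0$ for all $\mu,x$, and any $m_0\in\mathcal M$.
>
> For $n=1,2,\dots$:
> 1. Observe $x_n$ and set $A_n=n^{-1/8}I$.
> 2. If $m_{n-1}\in\mathcal M$ and $\|\Sigma(m_{n-1},T(x_n))\|\le\log^2 n$, add $\Sigma(m_{n-1},T(x_n))$ to $A_n$.
> 3. Draw a proposal $\omega_n\sim\mathcal N(T(x_n),A_n/\tau)$.
> 4. Set $m_n=(1-1/n)m_{n-1}+\omega_n/n$.

**Algorithm Interpretation.** A state in $\mathcal M$ is identified with the parameter having that mean. The drift is a natural-gradient step. The term $n^{-1/8}I$ smooths the law enough for convergence in total variation.

### 4.2 Three Exact Chains

The classical exact updates also have the form $m_n=m_{n-1}+\gamma_n(\omega_n-m_{n-1})$. Here $m_0$ is drawn from the prior and all new draws are independent.

| Rewards | Prior | Proposal $\omega_n$ | Weight $\gamma_n$ |
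|---|---|---|---|
| $\mathcal N(m,V)$ | Gaussian, precision $\Lambda$ | $\mathcal N(x_n,V/\tau)$ | $(\Lambda+n\tau V^{-1})^{-1}\tau V^{-1}$ |
| Poisson$(m)$ | Gamma$(a,b)$ | Gamma$(\tau x_n,\tau)$ | $\tau/(b+n\tau)$ |
| Binomial$(N,m)$ | Beta$(a,b)$ | Beta$(\tau x_n,\tau(N-x_n))$ | Beta$(\tau N,\,a+b+(n-1)\tau N)$ |

Gamma laws use rates, and zero shapes give the usual point masses. The first two rows follow by adding independent Gaussian or gamma variables.

For the third row, write $m_{n-1}=A/(A+B)$ with independent unit-rate gamma variables. Take further ones $A',B'$ of shapes $\tau x_n$ and $\tau(N-x_n)$. Then $m_{n-1}$, $\omega_n=A'/(A'+B')$ and $\gamma_n=(A'+B')/(A+B+A'+B')$ are independent. The update gives $m_n=(A+A')/(A+B+A'+B')$, which has the required beta law. Independent copies handle $M>1$.

### 4.3 Comparison with TS-SA

TS-SA uses the recursion
$$\theta_n=\theta_{n-1}+\frac{\beta}{n+b}\Big(h\nabla\ell_{x_n}(\theta_{n-1})+\sqrt{2h}\,\xi_n\Big),\qquad \xi_n\sim\mathcal N(0,I).$$
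Take $\mathcal N(\theta,\sigma^2)$ rewards and a Gaussian prior of variance $\sigma^2/b$. With $h=2\sigma^2$ and $\beta=1/2$, this is the first row above with $\tau=1$. That tuning lies on the boundary of the condition $h\beta>\sigma^2$ used by Wang et al. Theorem 2 shows that for their non-Gaussian $C^2$ models, no update rule has the same property.

## 5 Theoretical Analysis

The following assumptions hold throughout. All results hold for every $\tau>0$ and $M\ge1$.

**Assumption 1 (Log-concavity).** Each $\ell_x$ is $C^2$ on $\Theta$, with $\nabla^2\ell_x\prec0$.

**Assumption 2 (Prior).** The prior has a positive continuous probability density, and every $\pi_y$ is proper.

### 5.1 Tracking the Posterior

**Theorem 1 (Tracking criterion).** *A tracking chain exists if and only if the model is flat and $\Sigma(\mu,T(x))\succeq0$ for all $\mu\in\mathcal M$ and $x\in\mathcal X$. More precisely:*

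*(i) If the model is not flat, every chain has a stable sequence with $\limsup_n\operatorname{err}(x_{1:n})=1$.*

*(ii) If it is flat and the inequality fails, there is $c>0$ such that every chain has a stable sequence with $\limsup_n\operatorname{err}(x_{1:n})\ge c$.*

*(iii) Otherwise, $M$ independent copies of Algorithm 1 have vanishing error whenever $\|T(x_n)\|=O(\log n)$ and $\bar T_n$ eventually stays in a compact subset of $\mathcal M$.*

**Remark.** Part (iii) covers all stable sequences. Since $T$ has an exponential moment, it also covers almost every i.i.d. sequence from the model. Part (i) includes chains that store the entire history with some probability. The proof is in Appendix B.

### 5.2 Exact Chains

**Theorem 2 (Gaussian rigidity).** *Suppose that either*

*(a) $\Theta=\mathbb R^d$ and each $\ell_x$ is strongly concave, or*

*(b) the model is regular and the law of $T$ gives every hyperplane probability zero.*

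*Then a tracking chain exists if and only if the model is a Gaussian location model. An exact chain exists if and only if the prior is also Gaussian.*

Count families admit more tracking chains, but exactness imposes a much stronger condition than log-concavity.

**Lemma 1 (Reciprocal likelihood).** *Suppose a count family on $\{0,\dots,N\}$, $N\le\infty$, has an exact chain. For every $x$, the function $F_x(\mu)=p_\mu(x)^{-\tau M}$ is the two-sided Laplace transform of a positive measure, for $\mu\in(0,N)$.*

**Theorem 3 (Count rewards).** *A count family has an exact chain for some prior if and only if, up to a shift or reflection of the reward, it is Poisson or binomial.*

**Remark.** Neither theorem assumes a conjugate prior. The proofs are in Appendix C.

## 6 Examples

| Reward family | $\Sigma(\mu,x)$ | Tracking | Exact |
|---|---|---|---|
| Gaussian, known variance | $\sigma^2$ | yes | yes |
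| Poisson | $x$ | yes | yes |
| Binomial | $x(1-x/N)+(x-\mu)^2/N$ | yes | yes |
| Weights $(1,c,1)$ on $\{0,1,2\}$, $c\in[\sqrt2,4]\setminus\{2\}$ | see below | yes | no |
| Geometric | $x(1+2\mu)-\mu^2$ | no | no |
| Exponential | $\mu(2x-\mu)$ | no | no |

For the fourth row, put $z=e^\theta$. Direct differentiation shows that $\Sigma(\mu,0)$ has the sign of
$$c(c^2-2)+4c^2z+c(16-c^2)z^2+16z^3+2cz^4,$$
which is positive. Symmetry handles $x=2$, and $x=1$ follows because $\Sigma$ is affine in $x$. Hence small perturbations of the binomial can preserve tracking while destroying exactness.

By Theorem 2(b), Gaussian rewards with unknown mean and variance cannot be tracked.

## 7 Conclusion and Outlook

Replacing the data by a posterior sample is far more restrictive than replacing them by a sufficient statistic. Asymptotically, it requires an exponential family that is log-concave in the mean. In the classes above, doing so exactly singles out Gaussian, Poisson and binomial rewards.

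We have not classified exact chains for the remaining trackable models, such as those with irregular or multivariate discrete support. The lower bounds in Theorem 1 use constructed sequences and do not assert failure on typical i.i.d. data. Our results concern the sampling law, and we make no claim about regret.

## Appendix A: Notations

For a finitely supported real vector $v=(v_x)$, write $|v|=\sum v_x$, $\ell_v=\sum v_x\ell_x$ and $T(v)=\sum v_xT(x)$. Call $v$ *balanced* if $|v|=0$. For nonzero $q\ge0$, let $\hat\theta(q)$ be the maximizer of $\ell_q$ when it exists, and let $J_q=-\nabla^2\ell_q(\hat\theta(q))$. Define
$$\mathcal H(\theta)=\{v:\ |v|=0,\ \nabla\ell_v(\theta)=0\},$$
and let $\mathcal H_S(\theta)$ be its subspace of vectors supported on $S$.

A finite set $S\subseteq\mathcal X$ *surrounds* $\theta$ if $0$ is interior to the convex hull of $\{\nabla\ell_x(\theta):x\in S\}$. This condition is open in $\theta$ and survives enlarging $S$. The notation $\widetilde O$ hides powers of logarithms.

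## Appendix B: Proof for Tracking

**Proof Structure.** We first show that a model is flat exactly when $\mathcal H(\theta)$ is constant. We then construct histories whose posteriors move apart after identical further rewards, which the laws of a Markov chain cannot do. Finally, we analyze Algorithm 1.

**Lemma B.1 (Finite supports).** *Every $\theta$ is surrounded by some $S$. For any such $S$, there is a strictly positive probability vector $q$ on $S$ with $\hat\theta(q)=\theta$. Moreover, $v\mapsto\nabla\ell_v(\theta)$ maps the balanced vectors on $S$ onto $\mathbb R^d$.*

*Proof.* Suppose $e\ne0$ satisfies $e^\top\nabla\ell_x(\theta)\le0$ for every $x$. Strict concavity gives $p(x|\theta+\epsilon e)<p(x|\theta)$ for all $x$, although both densities integrate to one. So $0$ is interior to the convex hull of all the gradients, and hence of finitely many. Those gradients affinely span $\mathbb R^d$, and $0$ is a strictly positive convex combination of them. ∎

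**Lemma B.2 (Flatness).** *The model is flat if and only if $\mathcal H(\theta)$ is independent of $\theta$. In that case $T$ maps balanced vectors onto $\mathbb R^d$, $D\eta$ is invertible, $V\succ0$, and $\mu$ is a diffeomorphism onto an open set $\mathcal M\subseteq\operatorname{conv}T(\mathcal X)$. Also,*
$$\nabla\ell_v=D\eta^\top(T(v)-|v|\mu),\qquad J_q=|q|\,D\eta^\top VD\eta\ \text{ at }\hat\theta(q).\tag{2}$$

*Proof.* Suppose $\mathcal H$ is constant. Put $T(x)=\nabla\ell_x(\theta_0)$ and choose affinely independent $T(x_0),\dots,T(x_d)$. Let $a_j(x)$ be the barycentric coordinates of $T(x)$. Then $\delta_x-\sum_ja_j(x)\delta_{x_j}$ lies in every $\mathcal H(\theta)$, so $\ell_x-\sum_ja_j(x)\ell_{x_j}$ is constant in $\theta$. Since $a_j(x)$ is affine in $T(x)$, the model is flat.

Conversely, in a flat model $\{v:|v|=0,\ T(v)=0\}\subseteq\mathcal H(\theta)$. Among balanced vectors, the left side has codimension at most $d$, and the right side has codimension exactly $d$. Hence they coincide and $T$ is onto.

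For balanced $v$ we have $\ell_v=\eta^\top T(v)+\text{const}$. So $\eta$ is $C^2$, and Lemma B.1 makes $D\eta$ invertible. Thus $\eta(\Theta)$ is open, $\psi$ is smooth there, and differentiation gives (2).

Take $q$ from Lemma B.1. Then $\mu(\theta)=T(q)$, and $J_q\succ0$ gives $V\succ0$, so $D\mu=VD\eta$ is invertible. If $\mu(\theta')=\mu(\theta)$, then $\theta'$ also maximizes $\ell_q$, so $\theta'=\theta$. ∎

**Building stable sequences.** Fix $\theta_0$, a set $S$ surrounding it, and a vector $q^0$ from Lemma B.1. By the implicit function theorem, $\hat\theta$ is a $C^1$ submersion near $q^0$ in the simplex on $S$. Choose a small open ball $B$ around $q^0$ whose closure lies in this neighborhood, such that $S$ surrounds every point of $\hat\theta(B)$. Let $\mathcal C=\{tq:t\ge0,\ q\in B\}$.

Call a history over $S$ *admissible* if its count vector lies in $\mathcal C$ and the counts of all its prefixes are within sup-distance one of $\mathcal C$. For each $u\in\mathbb N^S$, fix a word with counts $u$ whose prefix counts stay within sup-distance one of the segment $[0,u]$. By convexity, appending this word preserves admissibility whenever the final counts lie in $\mathcal C$.

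A sequence with infinitely many admissible prefixes is stable. To obtain an upper limit of at least $c$, it therefore suffices to prove the following and apply it repeatedly.

> **(E)** For each $c'<c$, every admissible history has a longer admissible extension with error above $c'$.

We also use this consequence of Lemma D.1. If the counts are $nq+\sqrt n\,v+O(1)$, with $q\in\mathcal C\setminus\{0\}$, then under the posterior
$$\sqrt n(\theta-\hat\theta(q))\longrightarrow\mathcal N\big(J_q^{-1}\nabla\ell_v(\hat\theta(q)),\,(\tau J_q)^{-1}\big)\quad\text{in total variation}.\tag{3}$$

### Proof of Theorem 1(i)

*Step 1: Hidden perturbations.* By Lemma B.2, there is $v\in\mathcal H(\theta)\setminus\mathcal H(\theta')$ for some $\theta,\theta'$. By compactness, some finite $S\supseteq\operatorname{supp}v$ surrounds the whole segment $[\theta,\theta']$. Near this segment, $\mathcal H_S$ has constant dimension and varies continuously. Choose $\theta_0$ on the segment at which it is not locally constant, and construct $B$ there.

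The map $q\mapsto\mathcal H_S(\hat\theta(q))$ is continuous and nonconstant on the connected set $B$, so it takes infinitely many values. Given $L$, choose nonzero $q^1,\dots,q^L\in\mathcal C$ with distinct subspaces $\mathcal H_k=\mathcal H_S(\hat\theta(q^k))$. Rescale them to increase strictly in every coordinate. Since the subspaces have equal dimension, we can choose
$$v^k\in\mathcal H_k\setminus\textstyle\bigcup_{l\ne k}\mathcal H_l.$$

*Step 2: The histories.* Set $r=L^2$ and $\epsilon=1/(2L^2)$. Let $v_n^k=b\sqrt n\,v^k+O(1)$ be balanced integer vectors, where $b$ will be large. For $i\in\{1,\dots,r\}^L$, extend the given admissible history in $L$ stages. The history $y^k(i)$ after stage $k$ has counts
$$\lfloor nq^k\rfloor+\sum_{j\le k}i_jv_n^j.$$
For large $n$ these extensions are admissible. The word appended at stage $k$ depends only on $i_k$, and its length does not depend on $i$.

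Fix $k<l$ and all indices except $i_k$. By (3), changing $i_k$ leaves the limiting posterior at stage $k$ unchanged. At stage $l$, it shifts the limit by an integer multiple of $b$ times a fixed nonzero vector. Taking $b$ and then $n$ large gives both of the following, for all such choices.

- The $r$ laws $\Pi_{y^k(i)}$ are within $\epsilon$ of a single law $\bar\Pi$.
- There are disjoint sets $E_1,\dots,E_r$ with $\Pi_{y^l(i)}(E_{i_k})\ge1-\epsilon$.

*Step 3: Success at two stages is unlikely.* Choose $i$ uniformly and run the chain. After stage $k$, mark the current state with probability $d(P_y\wedge\Pi_y)/dP_y$, where $y=y^k(i)$, using fresh randomness. Let $G_k$ be the event of a mark. Given $i$, it has probability $1-\operatorname{err}(y^k(i))$, and the law of the state restricted to $G_k$ is at most $\Pi_{y^k(i)}$.

The kernel $K$ from stage $k$ to stage $l$ does not depend on $i_k$. Splitting according to whether the later state lies in $E_{i_k}$ gives
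$$\mathbb P(G_k\cap G_l\mid i)\le\Pi_{y^k(i)}K(E_{i_k})+\epsilon\le\bar\Pi K(E_{i_k})+2\epsilon.$$
The sets are disjoint, so averaging gives $\mathbb P(G_k\cap G_l)\le1/r+2\epsilon=2/L^2$. By Bonferroni's inequality,
$$\sum_k\mathbb P(G_k)\le1+\sum_{k<l}\mathbb P(G_k\cap G_l)\le2.$$
Some $y^k(i)$ therefore has error at least $1-2/L$. This proves (E) with $c=1$. ∎

### Proof of Theorem 1(ii)

Suppose $e^\top\Sigma(\mu_0,T(x))e<0$. Put $u=V(\mu_0)e$ and choose a balanced $v$ with $T(v)=u$. Construct $\mathcal C$ at the parameter with mean $\mu_0$, with $S$ containing $x$ and $\operatorname{supp}v$. Define
$$Q(\alpha)=(1+\alpha)\,V\Big(\frac{\mu_0+\alpha T(x)}{1+\alpha}\Big).$$
Since $Q'(0)=\Sigma(\mu_0,T(x))$, the function $u^\top Q(\alpha)^{-1}u$ has positive derivative at zero. Fix a small $\alpha>0$ at which it exceeds its initial value and $q^0+\alpha\delta_x\in\mathcal C$.

Extend any admissible history in two ways, to counts $\lfloor nq^0\rfloor$ and $\lfloor nq^0\rfloor+v_n$. Here $v_n=\sqrt n\,v+O(1)$ is balanced and integer. Then append $\lfloor\alpha n\rfloor$ copies of $x$ to both. By (2) and (3), the distance between the two targets tends to
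$$2\Phi\Big(\tfrac12\sqrt{\tau M\,u^\top Q(a)^{-1}u}\Big)-1,$$
with $a=0$ before appending and $a=\alpha$ afterwards, where $\Phi$ is the standard normal distribution function.

Call the increase $4c>0$. It depends on neither the chain nor the initial history. The two chain laws pass through the same kernels, so their distance cannot increase. By the triangle inequality, one of the four histories has error at least $c-o(1)$. This proves (E). ∎

### Proof of Theorem 1(iii)

It suffices to treat $M=1$. With independent standard Gaussian vectors $\xi_k$,
$$Y_n:=\sqrt\tau\,n(m_n-\bar T_n)=\sum_{k\le n}A_k^{1/2}\xi_k.$$
This is a martingale and $\|A_k\|\le1+\log^2k$. Hence $\mathbb E\|m_k-\bar T_k\|^2=\widetilde O(1/k)$.

Let $\bar A_k$ be the deterministic matrix obtained by using $\bar T_{k-1}$ in place of $m_{k-1}$, with $\bar T_0=m_0$. For large $k$, on a ball of fixed radius around $\bar T_{k-1}$, the truncation is inactive and $\Sigma(\cdot,T(x_k))$ is $O(\log k)$-Lipschitz. Outside this ball we use the bound on $\|A_k\|$. Together these give
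$$\mathbb E\|A_k-\bar A_k\|_F^2=\widetilde O(1/k).$$

Put $\bar Y_n=\sum_{k\le n}\bar A_k^{1/2}\xi_k$, $j=n-\lceil\sqrt n\rceil$, and $Y'=Y_j+\bar Y_n-\bar Y_j$. Condition on the first $j$ steps. The chain rule for relative entropy and Lemma D.2, with $\delta=n^{-1/8}$, give
$$\mathrm{KL}(Y_n\,\|\,Y')\le\tfrac12n^{1/4}\sum_{j<k\le n}\mathbb E\|A_k-\bar A_k\|_F^2=\widetilde O(n^{-1/4}).$$

Lemma D.2 also gives $\mathbb E\|Y_j-\bar Y_j\|^2=\widetilde O(n^{1/8})$. The vector $\bar Y_n-\bar Y_j$ is independent of the first $j$ steps and is Gaussian with covariance at least $n^{3/8}I$. Therefore
$$\mathrm{TV}(Y',\bar Y_n)\le n^{-3/16}\,\mathbb E\|Y_j-\bar Y_j\|=\widetilde O(n^{-1/8}).$$

Taylor expansion gives
$$kV(\bar T_k)-(k-1)V(\bar T_{k-1})=\Sigma(\bar T_{k-1},T(x_k))+\widetilde O(1/k)$$
for large $k$. Summing, $\sum_{k\le n}\bar A_k=nV(\bar T_n)+O(n^{7/8})$. With Pinsker's inequality, the law of $m_n$ is thus within $o(1)$ of $\mathcal N(\bar T_n,V(\bar T_n)/(\tau n))$.

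Along any subsequence on which $\bar T_n$ converges, apply Lemma D.1 to $f_n=\eta^\top\bar T_n-\psi\circ\eta$. It gives the same approximation for the posterior of $\mu$. Compactness completes the proof. ∎

## Appendix C: Proof for Exact Chains

In a flat model, the posterior depends on the history through $n$ and $s=\sum_iT(x_i)$. Write it as $\pi_{n,s}$, and let $\Pi_{n,s}=\pi_{n,s}^{\otimes M}$. Fix $x$, put $t=T(x)$, and define
$$Z_n(s)=\int e^{\tau(s^\top\eta-n\psi(\eta))}d\pi,\qquad R_n(s)=\frac{Z_{n+1}(s+t)}{Z_n(s)}=\int\Big(\frac{p(x|\theta)}{w(x)}\Big)^\tau d\pi_{n,s}.$$

**Lemma C.1 (Moments of one jump).** *For an exact chain, draw a state from $\Pi_{n,s}$ and apply $K_{n+1,x}$. Let $\sigma$ and $\sigma'$ be the values of $\tau\sum_{i\le M}\eta(\theta^i)$ before and after this step. If $s$ and $s+j$ are attainable sums of $n$ statistics, then*
$$\mathbb E\,e^{j^\top(\sigma-\sigma')}=\big(R_n(s)/R_n(s+j)\big)^M.\tag{4}$$

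*Proof.* The density of $\Pi_{n,s+j}$ relative to $\Pi_{n,s}$ is $e^{j^\top\sigma}(Z_n(s)/Z_n(s+j))^M$. The same kernel is exact for both sums. So for every nonnegative function $f$ of the new state,
$$\Big(\frac{Z_n(s)}{Z_n(s+j)}\Big)^M\mathbb E[e^{j^\top\sigma}f]=\Big(\frac{Z_{n+1}(s+t)}{Z_{n+1}(s+j+t)}\Big)^M\mathbb E[e^{j^\top\sigma'}f].$$
Take $f=e^{-j^\top\sigma'}$. ∎

### Proof of Theorem 2

Sufficiency follows from Theorem 1(iii) and Section 4.2. Conversely, suppose a tracking chain exists, so the model is flat. Since $\Sigma$ is affine in $t$ and $\mathcal M\subseteq\operatorname{conv}T(\mathcal X)$, we have $\Sigma(\mu,t)\succeq0$ for all $t\in\overline{\mathcal M}$.

In case (a), every $\ell_q$ has a maximizer, so (2) shows that the open set $\mathcal M$ equals $\operatorname{conv}T(\mathcal X)$. In case (b), $\mathcal M$ is the interior of the convex support. In both cases $\mathcal M$ is convex, and each $t\in\partial\mathcal M$ has a normal $e$ with $e^\top(T(X)-t)<0$ almost surely.

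*The mean domain has no boundary.* Suppose such a $t$ exists. Fix $\mu_1\in\mathcal M$ and put $\mu_r=t+r(\mu_1-t)$ for $0<r\le1$. Then
$$\frac d{dr}\frac{V(\mu_r)}r=-\frac{\Sigma(\mu_r,t)}{r^2}\preceq0,$$
so $V(\mu_r)\succeq rV(\mu_1)$. Thus $0\le\frac{d^2}{dr^2}\phi(\mu_r)\le C/r$, and $\phi(\mu_r)$ stays bounded as $r\downarrow0$. But for $\eta_0\in\eta(\Theta)$ and $a>0$, the definition of the Legendre transform gives
$$\liminf_{r\downarrow0}\phi(\mu_r)\ge\eta_0^\top t-\psi(\eta_0)-\log\mathbb E_{\eta_0}\exp\{a\,e^\top(T-t)\}.$$
The right side tends to infinity with $a$, a contradiction.

*The model is Gaussian.* Now $\mathcal M=\mathbb R^d$, so (1) is positive semidefinite for every $t\in\mathbb R^d$. This forces $DV=0$. Hence $\psi$ is quadratic and $T(X)$ is Gaussian. Also, $\eta(\theta)^\top t-\psi(\eta(\theta))$ is concave for every $t\in\operatorname{conv}T(\mathcal X)=\mathbb R^d$. This forces $\eta$ to be affine, and then $\Theta=\mathbb R^d$.

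*Exactness makes the prior Gaussian.* The functions $Z_1,Z_2$ are entire on $\mathbb C^d$ and bounded in modulus by $e^{C(1+\|\zeta\|^2)}$. Since $T(\mathcal X)$ is dense, (4) with $n=1$ holds for a dense set of $j$. Its left side is therefore finite everywhere and entire. Consequently, for each $t\in T(\mathcal X)$, the function $Z_1(\zeta)^M$ is an entire multiple of $Z_2(\zeta+t)^M$.

If $Z_2(\zeta_0)=0$, then $Z_1$ vanishes on $\zeta_0-\mathbb R^d$ and hence identically, which is false. So $Z_2$ has an entire logarithm whose real part is at most $C(1+\|\zeta\|^2)$. By the Borel–Carathéodory inequality, this logarithm is a polynomial of degree at most two. Thus $e^{-2\tau\psi}\pi$ is proportional to a Gaussian density. It follows that $\log\pi$ is quadratic, so $\pi$ is Gaussian. ∎

### Proof of Lemma 1

Every integer in $[0,nN]$ is an attainable sum. If $s_n/n\to\mu\in(0,N)$, the posterior concentrates by Lemma D.1. Since $p(x|\cdot)$ is bounded and continuous, $R_n(s_n)\to(p_\mu(x)/w(x))^\tau$.

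Fix $\mu_0\in(0,N)$. Apply (4) with $s=\lfloor n\mu_0\rfloor$ and $j=\lfloor na\rfloor$, and put $U_n=n(\sigma-\sigma')$. The law of $U_n$ does not depend on $a$, and
$$\mathbb E\,e^{(\lfloor na\rfloor/n)U_n}\longrightarrow F_x(\mu_0+a)/F_x(\mu_0),\qquad-\mu_0<a<N-\mu_0.$$
Using one value of $a$ of each sign shows that $(U_n)$ is tight. Using a slightly larger $|a|$ gives uniform integrability. Any subsequential limit $U$ therefore satisfies $F_x(\mu)=F_x(\mu_0)\,\mathbb E e^{(\mu-\mu_0)U}$ on $(0,N)$. ∎

### Proof of Theorem 3

Sufficiency is in Section 4.2, so suppose an exact chain exists. If the support were $\mathbb Z$, Theorem 1 would force $V'=0$ and hence a Gaussian law. After a shift or reflection, the support is therefore $\{0,\dots,N\}$ with $1\le N\le\infty$.

Let $W(z)=\sum_xw(x)z^x$ have radius of convergence $z_+$. Put $g=W'/W$ and $\kappa=\tau M$. For $z=e^\theta$,
$$\mu(z)=zg(z),\qquad V(\mu(z))=z\mu'(z),\qquad F_0(\mu(z))=\big(W(z)/w(0)\big)^\kappa.\tag{5}$$
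Note that $\mu'(0)=g(0)=w(1)/w(0)>0$. Differentiation gives
$$\frac1\kappa\frac{d\log F_0}{d\mu}=\frac{g}{g+zg'}=:\chi(z),\qquad\chi(0)=1.\tag{6}$$

*Step 1: $W$ is entire.* Laplace transforms are log-convex, so Lemma 1 gives $\chi\ge1$ on $[0,z_+)$. Hence $g'\le0$ and $W(z)\le w(0)e^{g(0)z}$ there. A finite $z_+$ would give $W(z_+)<\infty$, contradicting the openness of $\Theta$. So $W$ is entire, with $|W(z)|\le w(0)e^{g(0)|z|}$.

*Step 2: $F_0$ extends to all negative means.* Let $(z_-,\infty)$ be the largest interval containing $[0,\infty)$ on which $W>0$ and $\mu'>0$. Its image under $\mu$ is an interval $(\mu_-,N)$, to which (5) extends $F_0$ real-analytically. By Lemma D.3, the extension is still a Laplace transform, and so is log-convex.

Thus $\chi\le1$ on $(z_-,0)$. Since $g+zg'=\mu'>0$, this gives $zg'\ge0$, that is, $g'\le0$. Consequently
$$\mu'(z)\ge g(z)\ge g(0)>0\qquad(z_-<z<0).$$
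If $z_-=-\infty$, this bound gives $\mu_-=-\infty$. If $z_-$ is finite, the bound and maximality force $W(z_-)=0$. Then $\mu$ has a pole at $z_-$, and again $\mu_-=-\infty$. So $F_0$ is holomorphic on $\{\operatorname{Re}\mu<N\}$.

*Step 3: $V$ is meromorphic on $\mathbb C$.* By (5) and (6), $V=\kappa\mu F_0/F_0'$, which is meromorphic on $\{\operatorname{Re}\mu<N\}$. If $N<\infty$, the same argument for the reward $N-x$ extends $V$ to $\{\operatorname{Re}\mu>0\}$. The two extensions agree on their overlap. By the identity theorem,
$$V(\mu(z))=z\mu'(z)\qquad\text{for all }z\in\mathbb C\text{ with }W(z)\ne0.\tag{7}$$

*Step 4: Classification.* If $W$ has no zeros, Step 1 and Hadamard's factorization theorem give $W(z)=w(0)e^{g(0)z}$. This is the Poisson family.

Otherwise, let $z_0\ne0$ be a zero of order $k$. Near $z_0$, we have $\mu(z)\sim kz_0/(z-z_0)$ and $z\mu'(z)\sim-\mu(z)^2/k$. Every punctured neighborhood of $z_0$ is mapped by $\mu$ onto a neighborhood of infinity. Hence (7) yields
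$$V(\mu)\sim-\mu^2/k\qquad(|\mu|\to\infty).$$
Since $V>0$ on $(0,N)$, it follows that $N<\infty$.

Now $\mu(z)$ is a nonconstant rational function with $\mu(\infty)=N$, so it takes every other complex value at a finite point. By (7), $V$ has no pole at those values. It has none at $N$ either, because $V(\mu)\to0$ as $\mu\uparrow N$. Thus $V$ is entire, and its growth makes it a quadratic polynomial.

Finally, $V(0)=V(N)=0$ and $V'(0)=1/\chi(0)=1$, so $V(\mu)=\mu(1-\mu/N)$. A natural exponential family is determined by its variance function (Morris, 1982), so the family is binomial. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Laplace approximation).** *Let $f_n$ be concave on $\Theta$ and converge to $f$ in $C^2$ near $\theta_0$. Suppose $\nabla f(\theta_0)=0$ and $J=-\nabla^2f(\theta_0)\succ0$. Then $f_n$ eventually has a maximizer $\theta_n\to\theta_0$. Under the law proportional to $e^{\tau nf_n}\pi$, and for any $C^1$ diffeomorphism $G$,*
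$$\sqrt n\big(G(\theta)-G(\theta_n)\big)\to\mathcal N\big(0,\,DG(\theta_0)(\tau J)^{-1}DG(\theta_0)^\top\big)$$
*in total variation. If $\sqrt n\nabla f_n(\theta_0)\to u$, then $\sqrt n(\theta_n-\theta_0)\to J^{-1}u$.*

*Proof.* On a small closed ball around $\theta_0$, eventually $-\nabla^2f_n\succeq cI$. The maximizer on this ball tends to $\theta_0$ and is global by concavity. We have $f_n(\theta)-f_n(\theta_n)\le-c\|\theta-\theta_n\|^2/2$ inside the ball, and concavity gives an upper bound $-c'<0$ outside it.

Taylor expansion and dominated convergence show that the density of $\sqrt n(\theta-\theta_n)$ converges locally uniformly to that of $\mathcal N(0,(\tau J)^{-1})$. Change variables and apply Scheffé's lemma. The last claim follows by expanding $\nabla f_n(\theta_n)=0$. ∎

**Lemma D.2 (Gaussian comparisons).** *If $A,B\succeq\delta I$, then*
$$\|A^{1/2}-B^{1/2}\|_F^2\le\frac{\|A-B\|_F^2}{4\delta},\qquad \mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,B)\big)\le\frac{\|A-B\|_F^2}{2\delta^2}.$$

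*Proof.* For $X=A^{1/2}-B^{1/2}$, take the inner product of $A^{1/2}X+XB^{1/2}=A-B$ with $X$. For the second bound, the two directed divergences sum to $\frac12\operatorname{tr}[(A-B)B^{-1}(A-B)A^{-1}]$. ∎

**Lemma D.3 (Landau's theorem).** *Suppose the two-sided Laplace transform of a positive measure converges on an open interval $I$, and extends real-analytically to an open interval $I'\supseteq I$. Then the integral converges on $I'$, equals the extension there, and is holomorphic on $\{\operatorname{Re}\mu\in I'\}$.*

This is the theorem that a finite abscissa of convergence is a singular point (Widder, 1941, Chapter II, Theorem 5b), applied to each half-line.

## References

- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS.
- Burgers, G., van Leeuwen, P. J. and Evensen, G. (1998). Analysis scheme in the ensemble Kalman filter. *Mon. Weather Rev.*
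- Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.
- Lee, H., Mangoubi, O. and Vishnoi, N. K. (2019). Online sampling from log-concave distributions. *NeurIPS.*
- Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442.
- Letac, G. (2022). Duality for real and multivariate exponential families. *J. Multivariate Anal.*; arXiv:2104.05510.
- Lu, X. and Van Roy, B. (2017). Ensemble sampling. *NeurIPS.*
- Mazumdar, E., Pacchiano, A., Ma, Y., Bartlett, P. L. and Jordan, M. I. (2020). On approximate Thompson sampling with Langevin algorithms. *ICML.*
- Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.*
- Negrea, J., Yang, J., Feng, H., Roy, D. M. and Huggins, J. H. (2022). Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395.
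- *Order-invariant online learning forces an exponential family* (2026). arXiv:2612.28764.
- Osband, I. and Van Roy, B. (2015). Bootstrapped Thompson sampling and deep exploration. arXiv:1507.00300.
- Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.*
- Wang, W., Zheng, H., Lin, G., Deng, W. and Xu, P. (2025). Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023.
- Widder, D. V. (1941). *The Laplace Transform.* Princeton University Press.
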